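# A SHORT PROOF THAT FITTING CLOCK GUARDS TO A NON-DETERMINISTIC AUTOMATON IS NP-HARD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verwer, de Weerdt and Witteveen showed that it is NP-hard to decide whether clock guards can turn a given non-deterministic finite automaton into an event recording automaton that agrees with a labelled sample. We give a short proof from graph coloring, using one fixed automaton with six states, one symbol, and examples of length three. With a larger automaton, the same argument also works when Boolean combinations of guards are forbidden.

## 1 Introduction

Two behaviors of a system may produce the same events in the same order and differ only in their timing. A model that tells them apart has to measure time. A *timed automaton* does so by means of clocks, which its transitions test with *guards* [1]. In an *event recording automaton* (ERA) the clocks are tied to the events: each one shows how long ago its event last happened [2].

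Suppose that an expert has already drawn the states and transitions of such a model, so that only the guards are left to be inferred from data. Verwer, de Weerdt and Witteveen showed that this task is NP-hard when the given automaton may be non-deterministic [6, Proposition 4.1]. They sketch a reduction from 3-SAT. It uses a symbol and a clock for each of the $n$ variables, a sub-automaton that resets these clocks, and a loop that tries the literals of a clause in turn. Each clause becomes a word of length $3n+6$ with recursively defined time stamps. They also state, without giving the proofs, that several restricted versions remain hard [6, Proposition 4.2]. The same authors later proved a corresponding result for deterministic real-time automata [7].

In this paper we replace their construction by three parallel paths, one for each color of a graph coloring. A vertex is represented by the delay between two events. The only result we use without proof is the NP-completeness of 3-colorability.

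We first define ERAs and the guard problem. We then describe the work on untimed models from which our argument comes. After that we prove the hardness result and its restricted versions, and we end with some brief remarks.

## 2 Event Recording Automata

We use the model of [6]. A *timed word* over an alphabet $\Sigma$ is a sequence $(\sigma_0,\tau_0)\ldots(\sigma_m,\tau_m)$ of symbols with non-decreasing time stamps. Its *delays* are the differences $\tau_j-\tau_{j-1}$ for $1\le j\le m$. Every symbol has a *clock*. At each position of the word, this clock shows the time since the latest earlier occurrence of the symbol, and it is undefined if there is none.

A *comparison* has the form $c\le r$, $r\le c$ or $c\le c'$, where $c,c'$ are clocks and $r\in\mathbb{Q}$. It is false if it involves an undefined clock. A *guard* is built from comparisons with $\wedge$ and $\vee$. We write $c=r$ for $r\le c\wedge c\le r$. The comparison $c\le -1$ never holds, and it serves as the empty disjunction.

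An ERA is a non-deterministic finite automaton (NFA) whose transitions may carry guards. A guarded transition can be taken only when its guard holds, and an unguarded one can be taken at any time. A timed word is *accepted* if some run on it leads from the start state to a final state. The ERA is *deterministic* if no two transitions with the same source and symbol can be enabled together.

Our constructions use the alphabet $\{a\}$. There is then a single clock $c$, and *at every symbol after the first, $c$ equals the delay that has just elapsed*.

A *sample* is a finite set of timed words with rational time stamps, each labelled positive or negative. An ERA is *consistent* with the sample if it accepts every positive word and no negative word. Given an NFA and a sample, the *guard problem* asks whether guards can be put on the transitions of the NFA so as to obtain a consistent ERA. The *deterministic guard problem* also requires this ERA to be deterministic.

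## 3 Inference of Untimed Models

A *3-coloring* of a simple undirected graph gives each vertex one of the colors $1,2,3$, such that adjacent vertices get different colors. Deciding whether a graph has a 3-coloring is NP-complete [4].

Coloring is a standard source of hardness in learning theory. Pitt and Valiant applied it to DNF formulas, with a positive example for every vertex and a negative example for every coloring constraint [5]. Zhang applied it to deterministic finite automata, using very short words over a large alphabet [8].

The argument closest to ours is due to Chalermsook, Laekhanukit and Nanongkai [3, Lemma 5.2]. Their words encode two vertices in binary, one after the other. A word is positive if the two vertices are equal and negative if they are adjacent. In any consistent NFA, the states reached halfway through the positive words then color the graph.

We borrow this pattern of examples and this way of reading off a coloring. What we add is the observation that a single delay can name a vertex and a single guard can describe a color class. The automaton therefore does not have to depend on the graph.

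## 4 Inference of Clock Guards

Figure 1 shows the automaton that we use for every graph.

```
                       +---> p1 ---+
                       |           |
    ---> s ---> q -----+---> p2 ---+---> (f)
                       |           |
                       +---> p3 ---+
```

**Figure 1:** *The coloring automaton, with start state $s$ and final state $f$. Its transitions are $s\to q$, and $q\to p_i$ and $p_i\to f$ for $i=1,2,3$. All of them read $a$. The first transition only starts the clock.*

**Proposition 4.1** *The guard problem and the deterministic guard problem are NP-hard. This holds even for the fixed NFA of Figure 1 and samples whose words have three symbols and strictly increasing integer time stamps.*

**Proof** Let $G$ be a graph with vertices $1,\ldots,n$. For vertices $u$ and $v$, let

$$w(u,v)=(a,0)(a,u)(a,u+v)$$

be the word with delays $u$ and $v$. Label $w(v,v)$ positive for every vertex $v$, and label $w(u,v)$ negative whenever $u$ and $v$ are adjacent. This sample can be computed in polynomial time.

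Suppose that $G$ has a 3-coloring. Leave $s\to q$ unguarded, and give both $q\to p_i$ and $p_i\to f$ the guard

$$\bigvee_{v\text{ has color }i} c=v .$$

The resulting ERA accepts $w(u,v)$ exactly when $u$ and $v$ have the same color, so it is consistent. It is deterministic because the color classes are disjoint.

Conversely, take any guards that give a consistent ERA, deterministic or not. For each vertex $v$, choose an accepting run on $w(v,v)$, and give $v$ the color $i$ if this run visits $p_i$. Suppose that $u$ and $v$ both get color $i$. The run for $u$ shows that $(a,0)(a,u)$ can lead from $s$ to $p_i$. The run for $v$ shows that $p_i\to f$ is enabled when $c=v$. Hence $w(u,v)$ is accepted, so $u$ and $v$ are not adjacent. We have thus found a 3-coloring of $G$. □

This proves Proposition 4.1 of [6] in full. Our automaton is acyclic and unary, so it also proves the first two cases of Proposition 4.2 of [6]. It confirms the remark made there that a constant number of guards suffices when Boolean combinations are allowed.

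The remaining case in [6] forbids both Boolean combinations and simultaneous events. It needs only a different encoding of the vertices. As in the examples of Pitt and Valiant [5], we name a vertex by a position in the word, here the position of a long delay.

**Proposition 4.2** *Fix any class of permitted guards that contains all single comparisons, for example these comparisons alone, or their conjunctions. With guards from this class, the guard problem and the deterministic guard problem are NP-hard, even when all of the following hold:*

- *The NFA, which is now part of the input, is acyclic.*
- *The alphabet has one symbol.*
- *Every delay in the sample is 1 or 2, so that no two events of a word are simultaneous.*

**Proof** Let $G$ be as before. Now let $w(u,v)$ be the word that starts with $(a,0)$ and has $2n$ delays. Delays number $u$ and $n+v$ equal 2, and the others equal 1. Label these words as in the previous proof.

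The NFA has a start state $s$ and a state $(i,j)$ for every *row* $0\le i\le 3$ and *column* $0\le j\le 2n$, except that $(0,n)$ is left out. There is a transition from $s$ to $(0,0)$, and one from each state of a column to each state of the next column. The final state is $(0,2n)$. The NFA and the sample can be computed in polynomial time.

Given a 3-coloring $\chi$, leave the transition from $s$ unguarded, and put

- $c\le 1$ on the transitions that stay in their row;
- $2\le c$ on $(0,v-1)\to(\chi(v),v)$ and on $(\chi(v),n+v-1)\to(0,n+v)$, for every vertex $v$;
- $c\le -1$ on all other transitions.

Each state has at most one outgoing transition of each of the first two kinds, so the ERA is deterministic. On $w(u,v)$ it follows row 0 until the first long delay moves it to row $\chi(u)$. It stays there until the second long delay. If $\chi(u)=\chi(v)$, it then returns to row 0 and continues to the final state. Otherwise it is stuck. Hence the ERA is consistent.

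Conversely, take any consistent ERA obtained from this NFA. Color each vertex $v$ by the row in which a chosen accepting run on $w(v,v)$ crosses column $n$. This row is 1, 2 or 3. The first $n$ delays of $w(u,v)$ are those of $w(u,u)$, and its last $n$ delays are those of $w(v,v)$. So if $u$ and $v$ have the same color, we can follow the run for $u$ up to column $n$ and the run for $v$ from there on. This is an accepting run on $w(u,v)$, so $u$ and $v$ are not adjacent. □

Unless P = NP, no fixed NFA could be used when guards are single comparisons. Over a fixed alphabet, only linearly many comparisons behave differently on a given sample. With a fixed number of transitions, all choices can therefore be tried in polynomial time.

## 5 Conclusions and Future Work

We have derived the hardness result of Verwer, de Weerdt and Witteveen, and the three restricted versions that they state, from one argument. If all accepting runs pass through one of three states, then the guards must divide the positive examples among these states. The negative examples say which pairs have to be kept apart, and this is graph coloring.

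Our results concern worst-case samples and exact consistency. The samples never reveal which of the three states an example should visit. It would be useful to know how much information of this kind an expert has to supply before the guards can be found efficiently.
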